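\documentclass[conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Chain-Rule Proof of the Cardinality Bound for Channels with
Causal Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A state-dependent DMC with finite input alphabet $\mathcal{X}$,
finite state alphabet $\mathcal{S}$, and i.i.d. states revealed
causally to the encoder is considered. Farmanbar and Khandani showed
that $|\mathcal{X}||\mathcal{S}|-|\mathcal{S}|+1$ inputs of
Shannon's \emph{associated} channel suffice to reach the capacity. A
short, self-contained proof is given, which shows that every
capacity-achieving input of least entropy obeys this bound. With
more symbols, the encoder could toss a coin that depends on the
input but is independent of the output, and conditioning on the coin
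would keep the rate and lower the entropy. No linear programming,
Carath\'eodory-type theorem, rank computation, or elimination of
symbols is involved. The argument also covers $M$-ary signaling over
the AWGN channel with causally known i.i.d. $Q$-ary interference,
with or without the constraint of uniform transmission.
\end{abstract}

\section{Introduction}
Coding for a channel whose state is revealed to the transmitter goes
back to Shannon \cite{Shan58}, who treated causal knowledge of the
state. Non-causal knowledge was treated by Gel'fand and Pinsker
\cite{Gel80} and, for additive Gaussian interference, by Costa
\cite{Cos83}. Only the causal setting concerns us here.

A state-dependent discrete memoryless channel (SD-DMC) has finite
input, state, and output alphabets
$\mathcal{X}=\{x_1,\ldots,x_{|\mathcal{X}|}\}$,
$\mathcal{S}=\{1,\ldots,|\mathcal{S}|\}$, and $\mathcal{Y}$, and a
transition law $p(y|x,s)$. The states are i.i.d. with probability
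mass function (pmf) $p_S$. Shannon attached to it an ordinary
channel, the \emph{associated} channel, whose input is a tuple
$T=(X_1,\ldots,X_{|\mathcal{S}|})$ of elements of $\mathcal{X}$. A
state $S$ is drawn independently of $T$, the component $X=X_S$ is
sent, and $Y$ is drawn according to $p(y|X,S)$. He proved that the
capacity with causal state knowledge is
\begin{equation} \label{cap}
C=\max_{p(t)} I(T;Y),
\end{equation}
and observed that $|\mathcal{Y}|$ of the
$|\mathcal{X}|^{|\mathcal{S}|}$ tuples are enough \cite{Shan58}.
Farmanbar and Khandani \cite[Theorem 1]{FK07} showed that
\begin{equation} \label{K}
K=|\mathcal{X}||\mathcal{S}|-|\mathcal{S}|+1
\end{equation}
tuples are enough as well. Our purpose is a simpler proof of their
theorem.

The earlier proofs known to us rest on a general theorem about
shrinking the support of a distribution. In \cite{FK07}, the
marginals of an optimal $T$ are frozen, (\ref{cap}) is turned into a
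linear program whose constraints have rank $K$, and the existence of
an optimal basic solution is invoked. The bound also appears in
\cite[p.~177]{EGK11}. It was extended by Kramer
\cite[Theorem 3]{Kra14}, using classical results on support sizes,
and by Shemuel \emph{et al.} \cite{SSP21}, using the support lemma,
a consequence of Carath\'eodory's theorem in its Fenchel--Eggleston
form. One can also deduce it from Shannon's result that a DMC needs
no more inputs than the rank of its transition matrix \cite{Shan57}.

The proof below never shrinks a support. It names an optimal input
in advance, one of least entropy, and bounds its support by one use
of the chain rule. The ingredients are not new. A binary variable
that depends on the input of a channel but not on its output was
constructed by Berger and Yeung \cite[Theorem 4]{BY89}, and
variables independent of every component of a tuple are studied by
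Rassouli \emph{et al.} \cite{RRG19}. Conditioning on such a variable
is a probabilistic form of the extreme-point and perturbation
methods of Witsenhausen \cite{Wit80} and of Gohari and Anantharam
\cite{GA12}. The closest argument we know is that of Kumar \emph{et
al.} \cite[Appendix D]{KLE14} for exact common information, which
uses the concavity of entropy and pushes a perturbation until a
probability vanishes. Our contribution is to combine these ideas for
(\ref{cap}) so that neither this boundary step nor an expansion of
the objective is needed.

Section \ref{bound} contains the whole proof of the bound, and the
later sections are supplements. In section \ref{model}, we carry the
bound over to the AWGN channel with discrete interference. In
sections \ref{nf} and \ref{uniform}, we give short proofs of the
other two theorems of \cite{FK07}, on the noise-free channel with
equally spaced inputs and on uniform transmission with two
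interference levels. Section \ref{conclude} is a summary.

\section{A Bound on the Number of Inputs of the Associated Channel}
\label{bound}
Both $I(T;Y)$ and $H(T)$ are continuous in the pmf of $T$. Hence the
maximizers in (\ref{cap}) form a nonempty compact set, and at least
one of them has least entropy.

\begin{theorem} \label{th1}
For any SD-DMC, let $T$ have least entropy among the
capacity-achieving inputs of the associated channel. Then $T$ takes
at most $K=|\mathcal{X}||\mathcal{S}|-|\mathcal{S}|+1$ values with
positive probability. In particular, $K$ inputs of the associated
channel suffice to achieve the capacity.
\end{theorem}

\begin{IEEEproof}
Suppose that the support of $T$ has more than $K$ elements.

\textit{Step 1: a coin that the receiver cannot see.} Consider the
equations
\begin{equation} \label{eqs}
\mathrm{E}[\phi(T)]=0, \qquad
\mathrm{E}\big[\phi(T)\mathbf{1}\{X_s=x\}\big]=0,
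\end{equation}
for $s\in\mathcal{S}$ and $x\neq x_1$, where $\phi$ is an unknown
real function on the support of $T$. These are
$1+|\mathcal{S}|(|\mathcal{X}|-1)=K$ homogeneous linear equations in
more than $K$ unknowns. So they have a nonzero solution, which we
scale to satisfy $|\phi|\leq1$. By subtraction, (\ref{eqs}) holds
for $x=x_1$ too.

Given $T$, and independently of $(S,Y)$, toss a coin $B\in\{-1,+1\}$
that equals $b$ with probability $(1+b\,\phi(T))/2$. The coin is not
independent of $T$, since $\phi$ is nonzero and has mean zero. On
the other hand, by (\ref{eqs}),
\[
\Pr\{B=b,S=s,X=x\}=\tfrac12\,p_S(s)\Pr\{X_s=x\}.
\]
Thus $B$ is independent of $(S,X)$, and hence of $Y$, which is
generated from $(S,X)$ alone.

\textit{Step 2: conditioning on the coin.} Since $I(B;Y|T)=0$ and
$I(B;Y)=0$, the chain rule gives
\begin{equation} \label{chain}
C=I(T;Y)=I(B,T;Y)=I(T;Y|B).
\end{equation}
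Conditioning on $B=b$ changes the pmf of $T$ but not the channel
from $T$ to $Y$, so $I(T;Y|B=b)\leq C$ for each $b$. By
(\ref{chain}), both conditional pmfs therefore achieve the capacity.
But $H(T|B)<H(T)$, so one of them has smaller entropy than $T$. This
contradicts the choice of $T$.
\end{IEEEproof}

The only linear algebra used is that a homogeneous system with more
unknowns than equations has a nonzero solution. This dimension count
is the part that the proof shares with earlier ones. Whether the
equations in (\ref{eqs}) are linearly independent does not matter.

\section{The Gaussian Channel Model} \label{model}
The proof of theorem \ref{th1} never mentions the entropy of $Y$, so
it holds unchanged for an arbitrary output alphabet.\footnote{To see
that $I(T;Y)=H(T)-H(T|Y)$ is still continuous in $p(t)$, let $\mu$
be the sum of the finitely many laws of $Y$ given $T=t$, and let
$f_t\leq1$ be their densities with respect to $\mu$. With
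$\eta(u)=-u\log_2u$, we have $H(T|Y)=\int[\sum_t\eta(p(t)f_t)
-\eta(\sum_t p(t)f_t)]\,d\mu$, and bounded convergence applies.} In
particular, it covers the channel studied in \cite{FK07},
\begin{equation} \label{awgn}
Y=X+S+N.
\end{equation}
Here $\mathcal{X}$ and $\mathcal{S}=\{s_1,\ldots,s_Q\}$ are sets of
$M$ and $Q$ real numbers, the i.i.d. interference $S$ is known
causally to the encoder, and $N$ is Gaussian noise independent of
$(T,S)$. We write $T=(X_1,\ldots,X_Q)$, where $X_j$ is sent when
$S=s_j$.

Step 2 does not depend on how the coin was made independent of $Y$.
A different choice of equations gives a bound in terms of the set
$\mathcal{X}+\mathcal{S}$ of all sums $x+s$, in the spirit of the
rank bound of \cite{Shan57}.

\begin{corollary} \label{coro1}
For the channel (\ref{awgn}), a capacity-achieving $T$ of least
entropy takes at most
\[
\min\{MQ-Q+1,\;|\mathcal{X}+\mathcal{S}|\}
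\]
values with positive probability.
\end{corollary}

\begin{IEEEproof}
The first bound is that of theorem \ref{th1}. If the second fails,
the equations
\[
\mathrm{E}\big[\phi(T)\mathbf{1}\{X+S=z\}\big]=0,
\qquad z\in\mathcal{X}+\mathcal{S},
\]
have a nonzero solution with $|\phi|\leq1$ on the support of $T$.
Their sum is $\mathrm{E}[\phi(T)]=0$. The coin defined by this
$\phi$ depends on $T$ and is independent of $X+S$, hence of $Y$.
Step 2 gives a contradiction.
\end{IEEEproof}

For example, if $\mathcal{X}$ and $\mathcal{S}$ are arithmetic
progressions with the same difference, then $M+Q-1$ inputs are
enough.

\section{The Noise-Free Channel} \label{nf}
Let $N=0$ in (\ref{awgn}). The next result is
\cite[Theorem 2]{FK07}, where it is proved by building disjoint
multi-sets of outputs by induction on $Q$. The modulo precoder of
Tomlinson \cite{Tom71} and of Harashima and Miyakawa \cite{HM72},
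applied to the rounded interference, gives the code in closed form.

\begin{theorem} \label{th2}
If $\mathcal{X}=\{a,a+d,\ldots,a+(M-1)d\}$ with $d>0$, then the
channel $Y=X+S$ with causally known interference has capacity
$\log_2M$ bits.
\end{theorem}

\begin{IEEEproof}
To convey $w\in\{0,\ldots,M-1\}$, send
\[
X=a+d\,\big((w-\lfloor S/d\rfloor)\bmod M\big).
\]
Then $\lfloor(Y-a)/d\rfloor\equiv w\pmod M$, so one channel use
delivers $w$ without error. Conversely,
$I(T;Y)\leq I(T;X,S)=I(T;X|S)\leq\log_2M$ for every $T$.
\end{IEEEproof}

\section{Uniform Transmission} \label{uniform}
We return to (\ref{awgn}) with arbitrary noise power. Following
\cite{FK07}, we speak of \emph{uniform transmission} when each of
$X_1,\ldots,X_Q$ is uniform on $\mathcal{X}$. The pmfs with this
property form a nonempty compact set. Let $C_u$ be the maximum of
$I(T;Y)$ over this set, and let $T$ have least entropy among the
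maximizers.

For this $T$, the system (\ref{eqs}) again has no nonzero solution
on the support of $T$. Indeed, the coin built from such a solution
is independent of every $X_j$, so both conditional pmfs of $T$ still
have uniform marginals. Step 2, with $C_u$ in place of $C$, then
gives a contradiction. Counting unknowns, we recover
\cite[Corollary 1]{FK07}.

\begin{corollary} \label{coro2}
Uniform transmission over (\ref{awgn}) attains $C_u$ with at most
$MQ-Q+1$ inputs of the associated channel.
\end{corollary}

\subsection{Two Interference Levels}
For $Q=2$, a sharper result is derived in \cite[Theorem 3]{FK07}
from total unimodularity. It also follows from the observation above
and the cycle argument familiar from proofs of Birkhoff's theorem on
doubly stochastic matrices.

\begin{theorem} \label{th3}
If $Q=2$, uniform transmission over (\ref{awgn}) attains $C_u$ with
exactly $M$ equiprobable inputs of the associated channel.
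\end{theorem}

\begin{IEEEproof}
Regard the pairs in the support of $T=(X_1,X_2)$ as the edges of a
bipartite graph on two copies of $\mathcal{X}$. The probabilities of
the edges at each vertex add up to $1/M$. If the graph had a cycle,
then taking $\phi(t)=\pm1/p(t)$ with alternating signs along it, and
$\phi=0$ elsewhere, would solve (\ref{eqs}). So the graph is a
forest without isolated vertices, and every component has a leaf.
The edge at a leaf has probability $1/M$, which leaves nothing for
another edge at its other end. Hence every component is a single
edge of probability $1/M$, and there are $M$ of them.
\end{IEEEproof}

\section{Conclusion} \label{conclude}
For an SD-DMC with i.i.d. states known causally at the encoder, we
showed that every capacity-achieving input of least entropy uses at
most $|\mathcal{X}||\mathcal{S}|-|\mathcal{S}|+1$ symbols of the
associated channel. This gives the theorem of Farmanbar and Khandani
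in full. The bound is the number of linear conditions that make a
coin fair and independent of each component of the input, and the
rest of the proof is the chain rule.

For the AWGN channel with discrete interference, the same coin gave
the bound $\min\{MQ-Q+1,|\mathcal{X}+\mathcal{S}|\}$. Under uniform
transmission it gave the bound $MQ-Q+1$ and, for $Q=2$, the
optimality of $M$ equiprobable inputs.

\begin{thebibliography}{99}

\bibitem{Shan58}
C. E. Shannon, ``Channels with side information at the
transmitter,'' \emph{IBM J. Res. Develop.}, vol. 2, pp. 289--293,
1958.

\bibitem{Gel80}
S. Gel'fand and M. Pinsker, ``Coding for channel with random
parameters,'' \emph{Probl. Control Inform. Theory}, vol. 9, no. 1,
pp. 19--31, 1980.

\bibitem{Cos83}
M. H. M. Costa, ``Writing on dirty paper,'' \emph{IEEE Trans.
Inform. Theory}, vol. 29, no. 3, pp. 439--441, 1983.

\bibitem{FK07}
H. Farmanbar and A. K. Khandani, ``Precoding for the AWGN channel
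with discrete interference,'' arXiv:0707.0479, 2007. Longer version:
arXiv:cs/0703047.

\bibitem{EGK11}
A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}.
Cambridge University Press, 2011.

\bibitem{Kra14}
G. Kramer, ``Information networks with in-block memory,''
arXiv:1206.5389, 2012.

\bibitem{SSP21}
E. Shemuel, O. Sabag, and H. H. Permuter, ``The feedback capacity of
noisy output is the state (NOST) channels,'' arXiv:2107.07164, 2021.

\bibitem{Shan57}
C. E. Shannon, ``Some geometrical results in channel capacity''
(1957), in \emph{Claude Elwood Shannon: Collected Papers}. IEEE
Press, 1993.

\bibitem{BY89}
T. Berger and R. W. Yeung, ``Multiterminal source encoding with
encoder breakdown,'' \emph{IEEE Trans. Inform. Theory}, vol. 35,
no. 2, pp. 237--244, 1989.

\bibitem{RRG19}
B. Rassouli, F. E. Rosas, and D. G\"und\"uz, ``Data disclosure under
perfect sample privacy,'' arXiv:1904.01711, 2019.

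\bibitem{Wit80}
H. S. Witsenhausen, ``Some aspects of convexity useful in
information theory,'' \emph{IEEE Trans. Inform. Theory}, vol. 26,
no. 3, pp. 265--271, 1980.

\bibitem{GA12}
A. A. Gohari and V. Anantharam, ``Evaluation of Marton's inner bound
for the general broadcast channel,'' arXiv:0904.4541, 2009.

\bibitem{KLE14}
G. R. Kumar, C. T. Li, and A. El Gamal, ``Exact common
information,'' arXiv:1402.0062, 2014.

\bibitem{Tom71}
M. Tomlinson, ``New automatic equaliser employing modulo
arithmetic,'' \emph{Electron. Lett.}, vol. 7, pp. 138--139, 1971.

\bibitem{HM72}
H. Harashima and H. Miyakawa, ``Matched-transmission technique for
channels with intersymbol interference,'' \emph{IEEE Trans.
Commun.}, vol. 20, no. 4, pp. 774--780, 1972.

\end{thebibliography}

\end{document}
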